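# Sharp Growth Conditions Replacing Uniform Lipschitz Continuity in an Algorithm for the Split Common Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma and Zhao proved that a Mann-type algorithm solves the split common fixed point problem for demi-closed, uniformly Lipschitzian mappings that are asymptotically quasi-nonexpansive in the intermediate sense with summable errors. We determine how far the uniform Lipschitz condition can be relaxed. Let the $n$-th powers have Lipschitz constants $O(L_n)$, where $\{L_n\}$ is nondecreasing and submultiplicative. With the original step sizes, weak convergence to a solution is guaranteed exactly when $\{L_n\}$ is bounded, and strong convergence under semi-compactness exactly when $\sum L_n^{-2}=\infty$. With the best prescribed step sizes bounded away from one, both are guaranteed exactly when $\sum L_n^{-1}=\infty$. The convergence theorems also cover total asymptotically demicontractive mappings, and an anchored variant converges strongly without semi-compactness.

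**Mathematics Subject Classifications:** 47H09, 47J25

**Keywords:** Split common fixed point problem; asymptotically quasi-nonexpansive mapping in the intermediate sense; growth of Lipschitz constants; Hilbert space

## 1 Introduction and Preliminaries

Throughout, $H_1,H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a bounded linear operator, and $F(S)$ is the fixed point set of a mapping $S$. Given $S:H_1\to H_1$ and $T:H_2\to H_2$, the split common fixed point problem asks for an element of
$$\Gamma=\{q\in F(S):Aq\in F(T)\}.\tag{1.1}$$
Censor and Segal [2] posed it as an extension of the split feasibility problem of Censor and Elfving [1]. Moudafi [3, 4] gave weakly convergent algorithms for demicontractive and quasi-nonexpansive mappings. Inserting powers in his algorithm, in the manner of Schu [5], gives
$$\begin{cases}u_n=x_n+\gamma_nA^*(T^n-I)Ax_n,\\ x_{n+1}=(1-\alpha_n)u_n+\alpha_nS^nu_n,\end{cases}\qquad n\ge1.\tag{1.2}$$

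Let $S$ be a self-mapping of a Hilbert space $H$ with $F(S)\neq\emptyset$. It is *asymptotically quasi-nonexpansive in the intermediate sense* (compare [6]) if, for some nonnegative $\nu_n\to0$,
$$\|S^nx-p\|\le\|x-p\|+\nu_n\qquad(x\in H,\ p\in F(S),\ n\ge1).\tag{1.3}$$
It is *demi-closed* (at the origin) if $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$ force $Sy=y$. It is *semi-compact* if every bounded sequence with $y_n-Sy_n\to0$ has a strongly convergent subsequence. It is *uniformly Lipschitzian* if $\sup_n\operatorname{Lip}(S^n)<\infty$.

Ma and Zhao [7, Theorem 2.1] considered demi-closed, uniformly Lipschitzian $S,T$ satisfying (1.3) with $\sum\nu_n<\infty$. They took $\alpha_n\in(\alpha,1-\alpha)$ for some $\alpha>0$, and $\gamma_n\equiv\gamma\in(0,\|A\|^{-2})$. If $\Gamma\ne\emptyset$, their theorem gives weak convergence of (1.2) to a point of $\Gamma$, and strong convergence when $S$ is semi-compact.

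Chang, Wang, Tang and Yang [8] obtained such conclusions for total asymptotically strictly pseudocontractive mappings. Further classes and strongly convergent algorithms appear in [9–12], again for uniformly Lipschitzian mappings. For a single mapping, a uniform Hölder condition has been used instead [13]. All these conditions make the powers equicontinuous.

We drop equicontinuity and measure how fast it may fail. Let $\{L_n\}\subset[1,\infty)$ be nondecreasing and submultiplicative, and replace the uniform Lipschitz condition of [7] by $\operatorname{Lip}(S^n),\operatorname{Lip}(T^n)=O(L_n)$. The following conditions are then necessary and sufficient for (1.2) to converge to a solution in every such problem (Corollary 2.4).

| Step sizes | Weak convergence | Strong convergence, $S$ semi-compact |
|---|---|---|
| As in [7] | $\sup L_n<\infty$ | $\sum L_n^{-2}=\infty$ |
| Best prescribed choice with $\sup\alpha_n<1$ | $\sum L_n^{-1}=\infty$ | $\sum L_n^{-1}=\infty$ |

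To our knowledge, only the sufficiency of $\sup L_n<\infty$ was known.

The convergence theorems hold in a wider setting. We call $S$ *total asymptotically demicontractive*, with constant $\kappa\in[0,1)$ and nonnegative errors $\xi_n\to0$, if for all $x\in H$, $p\in F(S)$ and $n\ge1$,
$$\|S^nx-p\|^2\le\|x-p\|^2+\kappa\|x-S^nx\|^2+\xi_n(1+\|x-p\|^2).\tag{1.4}$$
Squaring (1.3) gives (1.4) with $\kappa=0$ and $\xi_n=\nu_n+\nu_n^2$. Total asymptotically strictly pseudocontractive mappings with a fixed point and an at most quadratic gauge function also satisfy (1.4).

For any sequence $L_n\ge1$, we say that $S$ has *growth* $\{L_n\}$ if, for every bounded set $D$ and every $\varepsilon>0$, there are $\delta>0$ and $n_0$ such that
$$x,y\in D,\quad n\ge n_0,\quad L_n\|x-y\|\le\delta\quad\Longrightarrow\quad\|S^nx-S^ny\|\le\varepsilon.\tag{1.5}$$
This holds if $\|S^nx-S^ny\|\le C(L_n\|x-y\|)^\beta+\eta_n$ with $\beta>0$ and $\eta_n\to0$. It does not require $S$ to be continuous.

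**Proposition 1.1.** *If $S$ satisfies (1.4), then for $x\in H$ and $p\in F(S)$,*
$$2\langle x-S^nx,x-p\rangle\ge(1-\kappa)\|x-S^nx\|^2-\xi_n(1+\|x-p\|^2).\tag{1.6}$$
*If $S$ is also demi-closed, then $F(S)$ is closed and convex.*

**Proof.** Expanding the left side of (1.4) gives (1.6). Closedness follows from demi-closedness. Let $x$ be a convex combination of two fixed points. The same combination of the two inequalities (1.6) has left side zero, so $S^nx\to x$. Hence $S^nx-S(S^nx)\to0$, and demi-closedness gives $x\in F(S)$. ∎

**Lemma 1.2** (see [15, 16]). *Let $a_n,b_n,d_n\ge0$ and $\sum b_n<\infty$.*

*(a) If $a_{n+1}\le(1+b_n)a_n-d_n+b_n$ for large $n$, then $\{a_n\}$ converges and $\sum d_n<\infty$.*

*(b) If $a_{n+1}\le(1-\beta_n)a_n+b_n$ for large $n$, where $\beta_n\in[0,1]$ and $\sum\beta_n=\infty$, then $a_n\to0$.*

**Lemma 1.3** (Kirszbraun–Valentine [17]). *A Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.*

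## 2 Main Results

For sequences $t_n\in[0,1]$ and $L_n\ge1$, put
$$\omega_n=\frac{t_n}{(1+t_nL_n)^2},\qquad\omega_n'=\frac{t_{n+1}}{(1+t_nL_n)^2}.$$
We use two conditions, the second of which implies the first.

**(C1)** $\sum\omega_n=\infty$.

**(C2)** $\sum t_n=\infty$, and there are $\tau,\eta>0$ such that $\sum_{n\in I}\omega_n\ge\eta$ for every finite interval $I\subset\mathbb N$ with $\sum_{n\in I}t_n\ge\tau$.

If $\{t_nL_n\}$ is bounded, both reduce to $\sum t_n=\infty$.

**Theorem 2.1.** *Let $S,T$ be demi-closed and total asymptotically demicontractive, with constants $\kappa_1,\kappa_2$ and common errors $\{\xi_n\}$. Assume that both have growth $\{L_n\}$ and that $\Gamma\ne\emptyset$. Let $\{x_n\}$ be generated by (1.2) from any $x_1\in H_1$. Suppose that, for a nonincreasing sequence $\{t_n\}\subset(0,1]$:*

1. *$\alpha_n/t_n$ and $\gamma_n/t_n$ lie between two positive constants;*
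2. *$\limsup\alpha_n<1-\kappa_1$ and $\limsup\gamma_n\|A\|^2<1-\kappa_2$;*
3. *$\sum t_n\xi_n<\infty$.*

*Then the following hold.*

*(I) Under (C1), there are $q\in\Gamma$ and $E\subset\mathbb N$ with $\sum_{n\in E}\omega_n<\infty$ such that $x_n\rightharpoonup q$ as $n\to\infty$, $n\notin E$. Under (C2), the whole sequence converges weakly to $q$.*

*(II) If (C1) holds and $S$ is semi-compact, then the whole sequences $\{x_n\}$ and $\{u_n\}$ converge strongly to $q$.*

**Proof.** Write
$$z_n=(1-\alpha_n)u_n+\alpha_nS^nu_n,\qquad r_n=\|(I-T^n)Ax_n\|+\|u_n-S^nu_n\|,$$
and $R_n=(1+t_nL_n)(r_n+r_{n+1})$. The letters $c,C$ denote positive constants independent of $n$. We prove (I) in four steps. The first two do not use the relation $x_{n+1}=z_n$.

**Step 1. The descent estimate.** We follow the computation in [3, 7, 8]. For $q\in\Gamma$, (1.6) gives
$$\|u_n-q\|^2\le\|x_n-q\|^2-\gamma_n(1-\kappa_2-\gamma_n\|A\|^2)\|(I-T^n)Ax_n\|^2+\gamma_n\xi_n(1+\|A\|^2\|x_n-q\|^2),$$
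$$\|z_n-q\|^2\le\|u_n-q\|^2-\alpha_n(1-\kappa_1-\alpha_n)\|u_n-S^nu_n\|^2+\alpha_n\xi_n(1+\|u_n-q\|^2).$$
By conditions 1 and 2, for large $n$,
$$\|z_n-q\|^2\le\|x_n-q\|^2-ct_nr_n^2+Ct_n\xi_n(1+\|x_n-q\|^2).\tag{2.1}$$
The definitions also give
$$\|u_n-x_n\|+\|z_n-u_n\|\le Ct_nr_n.\tag{2.2}$$
Since $t_{n+1}\le t_n$,
$$\omega_n'R_n^2\le2\,(t_nr_n^2+t_{n+1}r_{n+1}^2).\tag{2.3}$$

**Step 2. Weak cluster points.** *Suppose that $\{x_n\}$ is bounded, and that $R_n\to0$ and $L_n\|x_{n+1}-z_n\|\to0$ along an infinite set $N$. Then $x_{n+1}-x_n\to0$ along $N$, and every weak cluster point of $\{x_n\}_{n\in N}$ lies in $\Gamma$.*

All limits in this step are along $N$. We have $r_n,r_{n+1}\to0$, and by (2.2),
$$L_n\big(\|u_n-x_n\|+\|x_{n+1}-x_n\|+\|u_{n+1}-u_n\|\big)\to0.$$
Put $y_n=S^nu_{n+1}$. By (1.5), $y_n-S^nu_n\to0$. Also $\|S^nu_n-u_n\|\le r_n$ and $\|Sy_n-u_{n+1}\|\le r_{n+1}$. Therefore
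$$y_n-x_n\to0,\qquad y_n-Sy_n\to0.\tag{2.4}$$
In the same way, $y_n'=T^nAx_{n+1}$ satisfies $y_n'-Ax_n\to0$ and $y_n'-Ty_n'\to0$. The claim follows from demi-closedness and the weak continuity of $A$.

**Step 3. Convergence outside a small set.** Now use $x_{n+1}=z_n$. By (2.1) and Lemma 1.2(a), $\lim\|x_n-q\|$ exists for each $q\in\Gamma$, and $\sum t_nr_n^2<\infty$. By (2.3), $\sum\omega_n'R_n^2<\infty$.

Choose positive $\varepsilon_n\to0$ so slowly that $\sum\omega_n'R_n^2/\varepsilon_n^2<\infty$, and let $E=\{n:R_n>\varepsilon_n\}$. Then $\sum_{n\in E}\omega_n'<\infty$. Since $0\le\omega_n-\omega_n'\le t_n-t_{n+1}$, also $\sum_{n\in E}\omega_n<\infty$.

By (C1), $N=\mathbb N\setminus E$ is infinite, and Step 2 applies to it. Let $p,q\in\Gamma$ be weak cluster points along $N$. The sequence $\|x_n-p\|^2-\|x_n-q\|^2$ converges, hence so does $\langle x_n,p-q\rangle$. This forces $p=q$. Thus $x_n\rightharpoonup q$ along $N$.

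**Step 4. The whole sequence under (C2).** For $n\in E$, let $m$ be the first index after $n$ outside $E$. For large $n$ we have $\sum_{k=n}^{m-1}\omega_k<\eta$, so $\sum_{k=n}^{m-1}t_k<\tau$. By (2.2) and the Cauchy–Schwarz inequality,
$$\|x_m-x_n\|\le C\sum_{k=n}^{m-1}t_kr_k\le C\sqrt\tau\Big(\sum_{k\ge n}t_kr_k^2\Big)^{1/2}\to0.$$
Hence $x_n\rightharpoonup q$.

**Proof of conclusion (II).** By (2.4) and semi-compactness, a subsequence of $\{x_n\}_{n\in N}$ converges strongly, necessarily to $q$. Since $\lim\|x_n-q\|$ exists, $x_n\to q$. Finally $t_nr_n\to0$, so $u_n\to q$ by (2.2). ∎

An anchor, as introduced by Halpern [14], removes semi-compactness under the same condition (C1).

**Theorem 2.2.** *Let $S,T$ and the parameters satisfy the hypotheses of Theorem 2.1 and (C1). Let $\beta_n\in[0,1]$ satisfy $\sum\beta_n=\infty$ and $\beta_n/\omega_n'\to0$; for example, $\beta_n=\omega_n'/(1+\sum_{k\le n}\omega_k')$. For $x_0,x_1\in H_1$, replace the second line of (1.2) by*
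$$x_{n+1}=\beta_nx_0+(1-\beta_n)\big((1-\alpha_n)u_n+\alpha_nS^nu_n\big).$$
*Then $\{x_n\}$ converges strongly to the metric projection $q=P_\Gamma x_0$.*

**Proof.** The projection exists by Proposition 1.1. Put $s_n=\|x_n-q\|^2$. By (2.1) and convexity, for large $n$,
$$1+s_{n+1}\le(1+Ct_n\xi_n)\max\{1+s_0,1+s_n\}.$$
So $\{x_n\}$ and $\{z_n\}$ are bounded. With $c$ from (2.1), put $e_n=ct_nr_n^2/4$ and $g_n=2\langle x_0-q,x_{n+1}-q\rangle$. We have $s_{n+1}\le(1-\beta_n)\|z_n-q\|^2+\beta_ng_n$ and $\beta_n\to0$. Hence, for large $n$,
$$s_{n+1}\le(1-\beta_n)s_n-2e_n+\beta_ng_n+Ct_n\xi_n.\tag{2.5}$$

Fix $\varepsilon>0$. We claim that, for large $n$,
$$\beta_ng_n\le\varepsilon\beta_n+e_n+e_{n+1}.\tag{2.6}$$
Suppose this fails on an infinite set $N$. On $N$ we then have $g_n>\varepsilon$ and $e_n+e_{n+1}\le C\beta_n$. By (2.3), $R_n^2\le C\beta_n/\omega_n'\to0$ along $N$. Since $L_n\omega_n'\le1$, also $L_n\|x_{n+1}-z_n\|\le CL_n\beta_n\to0$. By Step 2 above, all weak cluster points of $\{x_{n+1}\}_{n\in N}$ lie in $\Gamma$. The projection inequality gives $\limsup_{n\in N}g_n\le0$, a contradiction.

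By (2.5) and (2.6),
$$s_{n+1}-e_{n+1}-\varepsilon\le(1-\beta_n)(s_n-e_n-\varepsilon)+Ct_n\xi_n.$$
Lemma 1.2(b), applied to positive parts, gives $\limsup(s_n-e_n)\le\varepsilon$. By (2.5), $2e_n\le s_n+o(1)$. Thus $\limsup s_n\le2\varepsilon$, and $\varepsilon$ was arbitrary. ∎

We turn to necessity. Call $\{L_n\}\subset[1,\infty)$ *admissible* if it is nondecreasing and $L_{m+n}\le L_mL_n$. For every Lipschitz mapping $S$, the sequence $\max_{0\le k\le n}\operatorname{Lip}(S^k)$ is admissible. Let $\mathcal S(L)$ be the class of demi-closed self-mappings $S$ of real Hilbert spaces such that
$$F(S)=\{0\},\qquad\|Sx\|\le\|x\|\ \text{ for all }x,\qquad\operatorname{Lip}(S^n)=O(L_n).$$
These mappings satisfy (1.3) with $\nu_n=0$. For $A=T=I$ and $\alpha_n=t_n$, we have $\Gamma=\{0\}$, and (1.2) becomes
$$x_{n+1}=(1-t_n)x_n+t_nS^nx_n.\tag{2.7}$$

**Theorem 2.3.** *Let $\{L_n\}$ be admissible and let $0\le t_n\le\theta<1$. No monotonicity of $\{t_n\}$ is assumed.*

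*(I) If (C1) fails, there are a semi-compact $S\in\mathcal S(L)$ and a point $x_1$ for which (2.7) converges strongly to a point that is not fixed.*

*(II) If (C1) holds, (C2) fails and $\inf t_nL_n>0$, there are $S\in\mathcal S(L)$ and $x_1$ for which (2.7) does not converge weakly.*

**Proof.** If $\sum t_n<\infty$, only (I) is relevant, and we take $S=0$ on $\mathbb R$ and $x_1=1$. So assume $\sum t_n=\infty$.

The idea is to let one component of $x_n$ record the time. A retraction converts this record into a small signal, and a weighted shift amplifies the signal. The amplified signal rotates the other component exactly at the $n$-th application of $S$. Weighted shifts with prescribed growth of powers are classical [18].

Call $n$ *active* if $t_nL_n\ge1$. Steps 1–4 use the following data, which will be supplied separately for (I) and (II).

- The sum of $t_n$ over inactive $n$ is at most $1/16$. The active indices then form an infinite sequence $n_1<n_2<\cdots$.
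- Numbers $\sigma_j$ are given with
$$0<\sigma_j\le1/L_{n_j},\qquad\sigma_{j+1}\le2\sigma_j,\qquad\sum_j\sigma_j^2/t_{n_j}<\infty.\tag{2.8}$$
- $U$ is an orthogonal operator on a real Hilbert space $Y$, $\dim Y\ge2$, and $I-U$ is injective.

Put $n_0=0$, $L_0=1$ and $\sigma_0=\sigma_1$. *Phase $j$* consists of the indices $n_{j-1}<n\le n_j$. We call $n_j$ *free* if $\sigma_j=1/L_{n_j}$.

**Step 1. A sequence that records the time.** Let $X$ be a real Hilbert space with an orthonormal basis consisting of $f_{-1},f_0$ and, for each $j\ge1$, vectors $e_{j,0},\dots,e_{j,n_j-1},f_j$. Define a linear operator $W$ by $Wf_j=0$ for $j\ge-1$ and
$$We_{j,k}=\frac{L_{k+1}}{L_k}e_{j,k+1}\quad(k\le n_j-2),\qquad We_{j,n_j-1}=\frac{f_j}{t_{n_j}L_{n_j-1}}.$$
Since $1/t_{n_j}\le L_{n_j}$, we have
$$\|W^m\|\le\sup_k\frac{L_{k+m}}{L_k}\le L_m,\qquad\|\sigma_jW^me_{j,0}\|\le1\qquad(m\ge0).\tag{2.9}$$
For $n$ in phase $j$, put
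$$c_n=\sigma_jW^ne_{j,0}=\begin{cases}\sigma_jL_ne_{j,n},&n<n_j,\\(\sigma_j/t_n)f_j,&n=n_j.\end{cases}$$
Define $b_1=\sigma_0(f_{-1}+f_0)$ and $b_{n+1}=(1-t_n)b_n+t_nc_n$. Then $\|b_n\|\le\sqrt2$ and
$$\sum t_n\|c_n\|^2\le\frac1{16}+\sum_j\frac{\sigma_j^2}{t_{n_j}}<\infty.$$
The identity
$$\|b_{n+1}\|^2=(1-t_n)\|b_n\|^2+t_n\|c_n\|^2-t_n(1-t_n)\|b_n-c_n\|^2$$
and Lemma 1.2 give
$$b_n\to0,\qquad B:=\sum t_n(1-t_n)\|b_n-c_n\|^2<\infty.\tag{2.10}$$

**Step 2. A retraction that reads the time.** Let $Z$ be the set of nonnegative multiples of basis vectors. We construct a Lipschitz retraction $\Phi:X\to Z$ with
$$\Phi(b_n)=\sigma_je_{j,0}\qquad\text{for $n$ in phase $j$}.\tag{2.11}$$

For $n$ in phase $j$, passing from $b_n$ to $b_{n+1}$ multiplies all existing coordinates by $1-t_n$ and creates one new coordinate with value in $[0,\sigma_j]$. The product of $1-t_n$ over all inactive indices is at least $1/2$. Hence, with $\delta=(1-\theta)/4$,
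$$\langle b_n,f_{j-1}\rangle\ge\tfrac12(1-\theta)\sigma_{j-1}\ge\delta\sigma_j\qquad(n_{j-1}<n\le n_j+1).\tag{2.12}$$
So each coordinate, when created, is at most $1/\delta$ times another coordinate, and their ratio never changes afterwards. The two initial coordinates remain equal. Therefore, if $\mu_n$ is the largest coordinate of $b_n$, at least two coordinates of $b_n$ are $\ge\delta\mu_n$.

Let $n$ be in phase $j$ and $c\in Z$. Since $c$ has at most one nonzero coordinate,
$$\|b_n-c\|\ge\delta\mu_n\ge\delta^2\sigma_j,\qquad\|c\|\le\mu_n+\|b_n-c\|.$$
Consequently
$$\|\sigma_je_{j,0}-c\|\le3\delta^{-2}\|b_n-c\|.\tag{2.13}$$

Next let $m$ be in a phase $i>j$. The $f_{i-1}$-coordinate gives $\|b_m-b_n\|\ge\delta\sigma_i$. Put $p=\prod_{n_j<k<m}(1-t_k)$. Then $\langle b_m-b_n,f_j\rangle=p\sigma_j$ and $\langle b_m,f_{j-1}\rangle\le p\langle b_n,f_{j-1}\rangle$, so
$$\|b_m-b_n\|\ge\max\{p\sigma_j,(1-p)\delta\sigma_j\}\ge\delta\sigma_j/2.$$
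Thus
$$\|\sigma_ie_{i,0}-\sigma_je_{j,0}\|\le3\delta^{-1}\|b_m-b_n\|.\tag{2.14}$$

By (2.13) and (2.14), the identity on $Z$ together with the assignment (2.11) is a well-defined Lipschitz mapping. Extend it to $X$ by Lemma 1.3, and follow it by the mapping $\Pi$ given in coordinates by
$$(\Pi b)_\lambda=\big(b_\lambda-\sup_{\lambda'\ne\lambda}b_{\lambda'}^+\big)^+.$$
This $\Pi$ retracts $X$ onto $Z$. It is Lipschitz because each coordinate is $2$-Lipschitz and $\Pi b-\Pi b'$ has at most two nonzero coordinates. The composite is the required $\Phi$.

**Step 3. The mapping $S$.** Fix $M\ge4$ with $M^2\ge8B$, and let $H=X\oplus Y$. Let $K_j$ be skew-adjoint operators on $Y$ with $\|K_j\|\le\pi L_1$; they will be chosen in Step 4. Put
$$Q=\{(c,h)\in Z\times Y:\ \|h\|\le M,\ \|W^mc\|\le\|h\|/2\text{ for all }m\ge0\},$$
and define $V:Q\to Q$ by
$$V(c,h)=\big(Wc,\ \exp(K(c))\,Uh\big),\qquad K(c)=\sum_j\langle c,e_{j,n_j-1}\rangle K_j.$$

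We have $V^m(c,h)=(W^mc,O_m(c)h)$ with $O_m(c)$ orthogonal. Fix $m$ and a basis vector $e$. At most one of the operators $K(W^ie)$, $i\ge0$, is nonzero. So either $O_m(ae)=U^m$ for all $a\ge0$, or
$$O_m(ae)=U^{m-1-i}\exp\big(a\|W^ie\|K_j\big)U^{i+1}$$
with $i<m$ and $j$ independent of $a$. By (2.9), $O_m$ is $\pi L_1L_m$-Lipschitz on each ray of $Z$. Distinct rays are orthogonal and meet at $0$, so $O_m$ is $\sqrt2\,\pi L_1L_m$-Lipschitz on $Z$. Hence $\operatorname{Lip}(V^m)=O(L_m)$.

For a basis vector $e$, let $M_e=\max_{m\ge0}\|W^me\|\in[1,\infty)$. If $\Phi(b)=ae$ and $\|h\|\le M$, put
$$R(b,h)=\big(\min\{a,\|h\|/(2M_e)\}\,e,\ h\big).$$
The truncation is uniformly Lipschitz in each coordinate, and differences again involve at most two coordinates of $X$. So $R$ is a Lipschitz retraction onto $Q$.

We now change variables so that the norm cannot increase. For $\|c\|\le\|h\|/2$, and for $x=(b,w)\in H$, put
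$$J(c,h)=\Big(c,\sqrt{1-\|c\|^2/\|h\|^2}\;h\Big),\qquad G(x)=\Big(b,\frac{\|x\|\,w}{\max\{\|w\|,\|x\|/2\}}\Big),$$
with $J(0)=G(0)=0$. Both mappings are positively homogeneous, and are bounded and Lipschitz on the unit vectors of their domains. Hence both are Lipschitz. Moreover $\|J(c,h)\|=\|h\|$, $GJ$ is the identity, and the second component of $G(x)$ has norm at most $\|x\|$.

Let $P$ be the projection of $H$ onto the closed ball of radius $M$ about $0$, and define
$$S=JVRGP.$$
Then $\|Sx\|\le\|x\|$. Since $RGPJ$ is the identity on $Q$,
$$S^m=JV^mRGP,\tag{2.15}$$
and so $\operatorname{Lip}(S^m)=O(L_m)$.

Suppose that $x^k-Sx^k\to0$, and write $Sx^k=J(c^k,h^k)$ with $(c^k,h^k)\in Q$. Then $Sx^k-S^2x^k\to0$. Applying $G$ gives $(c^k,h^k)-V(c^k,h^k)\to0$. Since $c^k\perp Wc^k$, we get $c^k\to0$, and therefore
$$(I-U)h^k\to0,\qquad x^k-(0,h^k)\to0.$$
As $I-U$ is injective, $0$ is the only weak cluster point of $\{x^k\}$. Thus $F(S)=\{0\}$ and $S$ is demi-closed, so $S\in\mathcal S(L)$. If $U=-I$, then $x^k\to0$, so $S$ is also semi-compact.

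**Step 4. Prescribing an orbit.** We first construct a sequence without reference to the $K_j$. Choose a unit vector $v_1\in Y$ and put $x_1=J(b_1,Mv_1)$. Suppose that $x_n=J(b_n,\rho_nv_n)$ with $\|v_n\|=1$ and $M^2/2\le\rho_n^2\le M^2$, $\rho_n>0$. Choose a unit vector $d_n\in Y$, arbitrarily if $n$ is free and equal to $U^nv_n$ otherwise. Put
$$x_{n+1}=(1-t_n)x_n+t_nJ(c_n,\rho_nd_n).\tag{2.16}$$
We claim that the construction continues as long as
$$\sum_{k\le n}t_k\|v_k-d_k\|^2\le\tfrac14.\tag{2.17}$$

Indeed, $\|b_n\|,\|c_n\|\le\sqrt2\le\rho_n/2$. The two points averaged in (2.16) are $(b_n,a_nv_n)$ and $(c_n,a_n'd_n)$, where
$$a_n=\sqrt{\rho_n^2-\|b_n\|^2},\qquad a_n'=\sqrt{\rho_n^2-\|c_n\|^2}.$$
Both numbers lie in $[\sqrt3\rho_n/2,\rho_n]$, and $|a_n-a_n'|\le\|b_n-c_n\|$. Both points have norm $\rho_n$, and their squared distance is
$$\|b_n-c_n\|^2+(a_n-a_n')^2+a_na_n'\|v_n-d_n\|^2\le2\|b_n-c_n\|^2+M^2\|v_n-d_n\|^2.$$
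Put $\rho_{n+1}=\|x_{n+1}\|$. Then $\rho_n^2-\rho_{n+1}^2$ equals $t_n(1-t_n)$ times this squared distance. Summing, and using (2.10) and (2.17), gives
$$\rho_n^2\ge\rho_{n+1}^2\ge M^2-2B-M^2/4\ge M^2/2.$$
The first component of $x_{n+1}$ is $b_{n+1}$. Hence $x_{n+1}=J(b_{n+1},\rho_{n+1}v_{n+1})$, where $v_{n+1}$ is the unit vector in the direction of the nonzero vector
$$(1-t_n)a_nv_n+t_na_n'd_n.\tag{2.18}$$
This proves the claim. If (2.17) holds for all $n$, then $\rho_n\downarrow\rho>0$, and by (2.10),
$$x_n-(0,\rho v_n)\to0.\tag{2.19}$$

Now choose the $K_j$. If $n_j$ is not free, let $K_j=0$. If $n=n_j$ is free, a plane rotation gives a skew-adjoint $\widetilde K_j$ with $\|\widetilde K_j\|\le\pi$ and $\exp(\widetilde K_j)U^nv_n=d_n$. Put $K_j=(L_n/L_{n-1})\widetilde K_j$, so that $\|K_j\|\le\pi L_1$.

Let $n$ be in phase $j$. By (2.9) and (2.11), $RGPx_n=(\sigma_je_{j,0},\rho_nv_n)$. Moreover,
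$$O_n(\sigma_je_{j,0})=\begin{cases}U^n,&n<n_j,\\ \exp(\sigma_jL_{n-1}K_j)\,U^n,&n=n_j.\end{cases}$$
In every case this operator sends $v_n$ to $d_n$. By (2.15), $S^nx_n=J(c_n,\rho_nd_n)$. Thus (2.16) is precisely the iteration (2.7).

It remains to supply the data and the vectors $d_n$. Multiplying all $L_n$, $n\ge1$, by a constant greater than $1$ preserves admissibility and does not affect $\mathcal S(L)$, (C1) or (C2).

**Proof of conclusion (I).** Here $\sum\omega_n<\infty$. For inactive $n$ we have $t_n\le4\omega_n$, so these $t_n$ have a finite sum. After multiplying $\{L_n\}$ by a large constant, this sum is at most $1/16$, by dominated convergence. Put $\sigma_j=1/L_{n_j}$. Then $\sigma_j^2/t_{n_j}\le4\omega_{n_j}$, so (2.8) holds, and every active index is free.

Take $Y=\mathbb R^2$ and $U=-I$, and choose $d_n=v_n$ at active indices. The sum in (2.17) is then at most $4/16$. At inactive indices $d_n=\pm v_n$ and $t_n\le1/16$. So (2.18) gives $v_{n+1}=v_n$ for every $n$. By (2.19), $x_n\to(0,\rho v_1)\ne0$, and $S$ is semi-compact by Step 3.

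**Proof of conclusion (II).** After rescaling $\{L_n\}$, every index is active, so $n_j=j$. The sequence $\{L_n\}$ is unbounded, since otherwise (C2) would hold.

The failure of (C2) gives intervals with arbitrarily large $t$-sum and arbitrarily small $\omega$-sum. They can be taken arbitrarily far out, because deleting the indices up to $N$ lowers the $t$-sum by at most $N$. Choose successive disjoint intervals $I_1,I_2,\dots$ such that, with $m_k=\min I_k$,
$$s_k:=\sum_{n\in I_k}t_n\ge2^{k+11},\qquad\sum_{n\in I_k}\omega_n\le2^{-k},\qquad L_{m_k}\ge2^k.$$
Put $\sigma_n=1/L_n$ on $I_k$, and $\sigma_n=2^{n-m_k}/L_{m_k}$ on the gap preceding $I_k$. Then $\sigma_n\le1/L_n$ and $\sigma_{n+1}\le2\sigma_n$. Also $\sigma_n^2/t_n\le4\omega_n$ on $I_k$, and $\sigma_n^2/t_n\le4^{n-m_k}/L_{m_k}$ on the preceding gap. So (2.8) holds, and the free indices are exactly those in $\bigcup I_k$.

Let $Y$ be complex $\ell^2$ with basis $g_0,g_1,\dots$, regarded as a real Hilbert space. Put $Ug_0=-g_0$ and $Ug_k=e^{i\varepsilon_k}g_k$ for $k\ge1$, where $0<\varepsilon_k<1$ and $m_k^3\varepsilon_k^2\le2^{-k-3}$. Start with $v_1=g_1$. We arrange inductively that the gap preceding $I_k$ is entered with $v_n=g_k$.

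On this gap, (2.18) keeps $v_n$ in $\mathbb Cg_k$, and $\|v_n-d_n\|\le n\varepsilon_k$. The gap therefore contributes at most $2^{-k-3}$ to (2.17).

On $I_k$ we turn $v_n$ through a right angle to $g_0$, and then through a right angle to $g_{k+1}$. Put $\varphi_k=4\pi/s_k$. Obtain $d_n$ by turning $v_n$ toward the current target through an angle $\varphi\in[0,\varphi_k]$. By (2.18), $v_{n+1}$ is $v_n$ turned the same way through an angle $\psi(\varphi)\in[0,\varphi]$. The function $\psi$ is continuous and $\psi(0)=0$. Since the vector (2.18) has norm at most $\rho_n$,
$$\psi(\varphi)\ge\sin\psi(\varphi)\ge\frac{t_na_n'\sin\varphi}{\rho_n}\ge\frac{t_n\varphi}{2}.$$
Use $\varphi=\varphi_k$ unless this would pass the target. In that case choose $\varphi$ so that $v_{n+1}$ equals the target. After both turns, take $d_n=v_n$ for the rest of $I_k$.

Each turn uses indices with $t$-sum at most $\pi/\varphi_k+1=s_k/4+1$, so both turns finish within $I_k$. The interval contributes at most $s_k\varphi_k^2=16\pi^2/s_k\le2^{-k-3}$ to (2.17).

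The total contribution is at most $\sum_{k\ge1}2^{-k-2}=1/4$, so (2.17) always holds. The sequence $\{v_n\}$ takes the value $g_0$ infinitely often and also takes every value $g_k$. By (2.19), both $(0,\rho g_0)$ and $0$ are weak cluster points of $\{x_n\}$. ∎

**Corollary 2.4.** *Let $\{L_n\}$ be admissible. Consider all problems (1.1) with $\Gamma\ne\emptyset$ in which $S,T$ are demi-closed, satisfy (1.3) with $\sum\nu_n<\infty$, and have $\operatorname{Lip}(S^n),\operatorname{Lip}(T^n)=O(L_n)$. Below, convergence means convergence of (1.2) to a point of $\Gamma$ from every starting point.*

*(a) Fix $\alpha>0$ and $\{\alpha_n\}\subset(\alpha,1-\alpha)$, and let $\gamma_n\equiv\gamma\in(0,\|A\|^{-2})$. Weak convergence holds in all these problems if and only if $\{L_n\}$ is bounded. Strong convergence holds in all those with $S$ semi-compact if and only if $\sum L_n^{-2}=\infty$.*

*(b) If $\sum L_n^{-1}=\infty$, the choice $\alpha_n=\gamma_n=1/(n+L_n)$ gives weak convergence in all these problems, and strong convergence when $S$ is semi-compact. If $\sum L_n^{-1}<\infty$, then for all prescribed sequences with $\alpha_n\ge0$ and $\sup\alpha_n<1$, weak convergence fails in some problem with $S$ semi-compact.*

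**Proof.** (a) When $t_n$ is bounded away from zero, $\omega_n$ is comparable to $L_n^{-2}$. Then (C1) means $\sum L_n^{-2}=\infty$, and (C2) means that the monotone sequence $\{L_n\}$ is bounded. Apply Theorem 2.1 with $t_n=1$ and Theorem 2.3 with $t_n=\alpha_n$.

(b) Let $\sum L_n^{-1}=\infty$ and $t_n=1/(n+L_n)$. Since $2^kt_{2^k}\ge\frac12\min\{1,2^k/L_{2^k}\}$, Cauchy condensation gives $\sum t_n=\infty$. Also $t_n\downarrow0$ and $t_nL_n\le1$, so Theorem 2.1 applies with (C2). Conversely, $\omega_n\le1/(4L_n)$ for every choice of $t_n$. If $\sum L_n^{-1}<\infty$, Theorem 2.3(I) therefore applies with $t_n=\alpha_n$. ∎

**Remark 2.5.** The case $t_n=L_n=1$, $\kappa_1=\kappa_2=0$ of Theorem 2.1 contains [7, Theorem 2.1]. The choice $\alpha_n=\gamma_n=1/(n+1)$ gives the same two conclusions for mappings of growth $L_n=n$. It needs only $\sum\xi_n/n<\infty$, and no knowledge of $\|A\|$, $\kappa_1$ or $\kappa_2$.

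A simple example is $Sz=-ze^{i\min\{|z|,1\}}$ on $\mathbb C$. It is quasi-nonexpansive, with $F(S)=\{0\}$ and $\operatorname{Lip}(S^n)\le n+1$. Its powers are not equicontinuous, since $|S^n(\frac12+\frac\pi n)-S^n(\frac12)|\ge1$ for large $n$.

**Remark 2.6.** The necessity results concern algorithm (1.2) and use infinite-dimensional spaces. For the step sizes of Theorem 2.1 with $\sup\alpha_n<1$ and admissible $\{L_n\}$, condition (C1) is exactly the condition for conclusion (II) to hold in all problems. Likewise, (C2) is exactly the condition for weak convergence whenever $\{t_nL_n\}$ is bounded above or bounded away from zero. We do not decide whether (C2) is necessary when $\liminf t_nL_n=0$ and $\limsup t_nL_n=\infty$.
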